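# A Short Analysis of Rich Observation Reinforcement Learning with Factored Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Misra, Liu, Jin and Langford (2021) proved that their algorithm `FactoRL` learns the emission structure, a decoder, the dynamics and a policy cover of a Factored Block MDP from polynomially many episodes. We give a short, self-contained proof of this theorem for the same algorithm. The proof makes the decoder so accurate that, with high probability, every decoded state used as data is correct. The independence tests and transition counts can then be analyzed as if the latent state were visible. Accuracy of the decoder follows from inspecting the learned regressor at a single observation and action. Beyond elementary probability, we use only Hoeffding's lemma and inequality.

## 1 Introduction

Suppose an agent watches a panel of $d$ switches through a camera. The panel has $2^d$ states, but each switch responds to only a few others and controls its own set of pixels. The agent does not know which pixels belong together, how to read a switch from its pixels, or how the switches interact. Misra et al. (2021) formalized such problems as *Factored Block MDPs* and showed that `FactoRL` learns all three.

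Their proof uses 31 lemmas and 14 auxiliary theorems and corollaries. Much of it follows the errors of the learned decoder through the algorithm. These errors make independent pixels slightly dependent, bias the transition counts, and produce states that cannot occur. This raises a question: *do the decoding errors need to be followed at all?*

**Contributions.** We prove the full theorem in seven short lemmas, using two observations.

1. *Decoded states are needed as data only a limited number of times.* This number does not depend on the decoder's error rate, so we can choose the error rate last and make all of these decodings correct. There is no circularity. Training the next decoder takes many more episodes, but it uses raw observations and needs only that the exploration policies provide coverage.
2. *One observation and action suffice to certify the decoder.* Once they are fixed, the learned regressor can output only two numbers, one for each decoded bit. The optimal regressor also outputs two numbers, one for each true bit. If the latter are well separated and the regression is accurate, the two bits must agree up to a flip.

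Sections 2–4 describe the setting and the algorithm, and Section 5 states the theorem. The proof is in Appendices C and D, and related work is in Appendix B.

## 2 The Setting of Factored Block MDPs

The definitions and assumptions are those of Misra et al. (2021).

**Notations:** Write $[n]=\{1,\dots,n\}$. Total variation distance is half the $L_1$ distance. Fix integers $1\le\kappa\le d$. A *pattern* $c$ assigns bits to a subset of $[d]$ of size at most $2\kappa$, called its domain. A state $s\in\{0,1\}^d$ *matches* $c$ if it agrees with $c$ on that domain. We write $s[I]$ for the pattern obtained by restricting $s$ to $I$.

**Definition 1.** *A **Factored Block MDP** has horizon $H$, a set $\mathcal A$ of $A$ actions, and hidden states $s_h\in\{0,1\}^d$ with $s_1=0$. The coordinates of a state are called factors. The agent sees an observation $x_h\in\mathscr X^m$, whose coordinates are called atoms. Transitions into step $h$ and emissions at step $h$ have the form*

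$$T_h(s'\mid s,a)=\prod_{i=1}^d T_{hi}\big(s'[i]\mid s[pt_h(i)],a\big),\qquad q_h(x\mid s)=\prod_{i=1}^d q_{hi}\big(x[ch_h(i)]\mid s[i]\big).$$

*Each parent set $pt_h(i)\subseteq[d]$ has size at most $\kappa$. The child sets $ch_h(i)$ partition $[m]$. The laws $q_{hi}(\cdot\mid0)$ and $q_{hi}(\cdot\mid1)$ have disjoint supports.*

Let $\mathcal S_h$ be the set of states that can occur at step $h$. A pattern is *reachable* at step $h$ if some state in $\mathcal S_h$ matches it. Factor $i$ is *degenerate* at step $h$ if it is constant on $\mathcal S_h$. A *cell* of factor $i$ at step $h$ is a pair $(s[pt_h(i)],a)$ with $s\in\mathcal S_{h-1}$ and $a\in\mathcal A$.

**Technical Assumptions.** The following hold for some $\sigma,\beta\in(0,1]$.

**Assumption 1** (Margin). *Let factor $i$ be non-degenerate at step $h\ge2$. Draw a cell $w$ uniformly, and then a bit $z\sim T_{hi}(\cdot\mid w)$. The laws of $w$ given $z=0$ and given $z=1$ are at total variation distance at least $\sigma$.*

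**Assumption 2** (Atom Dependency). *Let $u\ne v$ lie in the same child set at step $h$. For every distribution of $s_h$ on $\mathcal S_h$, the joint law of $(x_h[u],x_h[v])$ is at total variation distance at least $\beta$ from the product of its marginals.*

**Model Class.** The learner has two finite classes of $[0,1]$-valued functions. Members of $\mathcal F$ take a pair of atoms. Members of $\mathcal G$ take an observation $x$, an action $a$ and a tuple of atoms $\check x$. They have the form $g(x,a,\check x)=\xi(x,a,\phi(\check x))$, where the decoder $\phi$ takes values in $\{0,1\}$.

**Computational Oracle.** A regression oracle minimizes the empirical square loss over $\mathcal F$ or $\mathcal G$. A *latent policy* $\psi$ is a sequence of maps $\{0,1\}^d\to\mathcal A$, one for each step. Given a model and a reward, a planning oracle returns a latent policy whose value in that model is within $\Delta_{\rm pl}$ of optimal.

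**Task Definition.** For a pattern $c$, let $V_{h,c}(\pi)$ be the probability that $s_h$ matches $c$ under policy $\pi$. Let $\eta_h(c)$ be its maximum over latent policies. We are given $\eta\in(0,1]$ with $\eta_h(c)\ge\eta$ whenever $c$ is reachable at step $h$. (Our $\eta$ and $\beta$ are $\eta_{min}$ and $\beta_{\min}$ in the original.) The learner must recover the latent structure and find a policy cover.

**Definition 2** (Policy Cover). *A set $\Psi$ of policies is a $1/2$-policy cover of $\mathcal S_h$ if $\max_{\pi\in\Psi}V_{h,c}(\pi)\ge\eta_h(c)/2$ for every pattern $c$ reachable at step $h$.*

## 3 Testing Independence with Contrastive Learning

Both regression problems in `FactoRL` have the same form. Let $(U,V)$ have joint law $P$, and let $Q$ be the product of its marginals. A *contrastive example* is made from two independent copies $(U,V)$ and $(U',V')$ and a fair bit $Y$. Its label is $Y$. Its input is $(U,V)$ if $Y=1$ and $(U,V')$ if $Y=0$. Thus the input has law $(P+Q)/2$, and the conditional mean of the label is the *Bayes regressor*

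$$f^\star=\frac{dP}{d(P+Q)}.$$

Write $\hat\ell(f)$ for the average square loss of $f$ on a sample. The constant $1/2$ has loss exactly $1/4$ on every sample. Given contrastive examples for a pair of atoms, `IndTest` answers "independent" if

$$\min_{f\in\mathcal F}\hat\ell(f)>\frac14-\frac{\beta^2}{1000},$$

and "dependent" otherwise.

## 4 FactoRL: The Algorithm

We restate `FactoRL`, including the check for degenerate factors from the appendix of Misra et al. (2021). Its decision rules and thresholds are unchanged. The sample sizes and the rejection limit $k$ are set in Appendix A.

At each step the algorithm *retains* some patterns $c$, and $\Psi_h$ holds a policy $\pi_c$ for each of them. Initially $\widehat\phi_1\equiv0$, and the patterns matched by $s_1=0$ are retained, each with the policy that takes no action. A *sampled transition* $(x,a,x')$ is obtained by following a uniformly chosen member of $\Psi_{h-1}$ to step $h-1$ and then taking a uniform action. For $h=2,\dots,H$, the algorithm runs four stages, using fresh data in each.

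**Stage 1: Grouping Atoms.** Consider a pattern $c$ retained at step $h-1$ and an action $a$. One *call* of the rejection sampler runs $\pi_c$ repeatedly until $\widehat\phi_{h-1}(x_{h-1})$ matches $c$ or $k$ attempts have been made. In the last attempt it takes action $a$ and returns $x_h$.

For each $(c,a)$, make $2n_{\rm ind}$ calls. Use them to run `IndTest` with $n_{\rm ind}$ examples on every pair of atoms. Two atoms are put in the same group if all of their tests answer "dependent". The groups define $\widehat{ch}_h$.

**Stage 2: Decoding Factors.** For each group $\omega$, use sampled transitions to draw $n_{\rm abs}$ contrastive examples with $U=(x,a)$ and $V=x'[\omega]$. Let $\hat g(x,a,\check x)=\hat\xi(x,a,\hat\phi(\check x))$ minimize $\hat\ell$ over $\mathcal G$. Evaluate $\hat g$ on $n_{\rm deg}$ fresh draws from the product law $Q$. If the *spread* (largest value minus smallest) is at most

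$$\tau_h=\frac{\eta^2\sigma}{160\,|\Psi_{h-1}|^2A},$$

replace $\hat\phi$ by the constant $0$. The decoders of the groups are the coordinates of $\widehat\phi_h$.

**Stage 3: Estimating the Model.** Decode $n_{\rm est}$ sampled transitions to obtain triples $(\hat s,a,\hat s')$. Among the triples with action $a$ in which $\hat s$ matches $c$, let $\widehat P_i(c,a)$ be the fraction with $\hat s'[i]=1$, or $1/2$ if there are no such triples. For $|I|\le\kappa$, define

$$\mathrm{gap}_i(I)=\max_{a,c,c'}\big|\widehat P_i(c,a)-\widehat P_i(c',a)\big|.$$

Here $c,c'$ range over patterns retained at step $h-1$ that agree on $I$ and whose domains each consist of $I$ and at most $\kappa$ further factors. Let $\widehat{pt}_h(i)$ minimize $\mathrm{gap}_i$. Under $\widehat T_h(\cdot\mid s,a)$ the factors are independent bits with means $\widehat P_i(s[\widehat{pt}_h(i)],a)$.

**Stage 4: Planning.** Let $\widehat V_{h,c}$ be the analogue of $V_{h,c}$ in the model $\widehat T_2,\dots,\widehat T_h$. For each pattern $c$, the planner finds a latent policy $\psi_c$ that maximizes $\widehat V_{h,c}$ to within $\Delta_{\rm pl}=\eta/8$. Retain $c$ if $\widehat V_{h,c}(\psi_c)\ge3\eta/4$. Its policy $\pi_c=\psi_c\circ\widehat\phi$ applies $\psi_c$ to the decoded state at each step.

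## 5 Main Theorem and Discussion

The last assumption is that the classes contain the Bayes regressors.

**Assumption 3** (Realizability). *For every $h$, every distribution of $s_h$ on $\mathcal S_h$ and all $u\ne v$, the class $\mathcal F$ contains the Bayes regressor for $(x_h[u],x_h[v])$.*[^1] *For every $h\ge2$, every factor $i$ and every distribution $\rho$ on $\{0,1\}$, the class $\mathcal G$ contains a function satisfying*

$$g(x,a,\check x)=\frac{T_{hi}(z\mid s[pt_h(i)],a)}{T_{hi}(z\mid s[pt_h(i)],a)+\rho(z)}\tag{1}$$

*wherever the ratio is defined. Here $s\in\mathcal S_{h-1}$ is the state that emits $x$, and $z$ is the reachable value of factor $i$ that emits $\check x$.*

[^1]: Misra et al. (2021) display the formula for this regressor only on the support of $P$. Their proof of their Theorem 2 uses it on the support of $Q$ too, and this reading is necessary. If both atoms equal the same fair bit, the function that is $2/3$ on the diagonal and $1$ elsewhere is correct on the support of $P$, but its expected loss is $5/12>1/4$.

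**Theorem 1** (Misra et al., 2021). *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, there are bijections $\theta_1,\dots,\theta_H$ of $\{0,1\}^d$ such that the output of `FactoRL` satisfies the following for every $h\in\{2,\dots,H\}$:*

*(i) $\widehat{ch}_h$ equals $ch_h$ up to a permutation of the factors.*

*(ii) $\Psi_h$ is a $1/2$-policy cover of $\mathcal S_h$.*

*(iii) For all $s\in\mathcal S_{h-1}$, $a\in\mathcal A$ and $s'\in\mathcal S_h$,*

$$\mathbb P\big(\widehat\phi_h(x_h)=\theta_h^{-1}(s')\mid s_h=s'\big)\ge1-\frac{\eta^2}{8\kappa H},$$

$$\big\|T_h(\cdot\mid s,a)-\widehat T_h\big(\theta_h^{-1}(\cdot)\mid\theta_{h-1}^{-1}(s),a\big)\big\|_{\rm TV}\le\frac{\eta}{8H}.$$

*On the same event, the number of episodes is*

$$O\!\left(\frac{d^{14\kappa+4}A^5H^4}{\delta\,\eta^{10}\sigma^2\beta^2}\,\ln^3\frac{d^\kappa mAH|\mathcal F||\mathcal G|}{\beta\delta}\right),$$

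*which is $\mathrm{poly}\big(d^{16\kappa},A,H,\frac1\eta,\frac1\delta,\frac1\beta,\frac1\sigma,\ln m,\ln|\mathcal F|,\ln|\mathcal G|\big)$.*

**Discussion.** Excluding decoding errors from the data costs a factor $1/\delta$, which the theorem allows. The original bound (Equation 41 there) grows as $N^8/\delta^2$, where $N$ bounds the number of patterns, while ours grows as $N^7/\delta$. We do not claim an improvement in every parameter. In particular, the original appendix gets logarithmic dependence on $1/\delta$ when it is known that no factor is degenerate. That refinement is not part of the theorem, and our argument does not give it.

**Comparison with the Original Proof.** We keep the induction over steps. The table shows which arguments are removed or replaced. Numbers in the left column refer to Misra et al. (2021).

| Original argument | This proof |
|---|---|
| Testing under approximate independence (Lemmas 5, 6, 8) | Only exact independence is needed |
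| A distribution on pairs of emissions, importance weighting of the margin, and a correspondence theorem (Lemmas 10, 12, 24, Corollary 6, Theorem 7) | The regressor is inspected at one pair $(x,a)$ |
| Comparison of conditioning on decoded and on true states (Lemmas 17, 19, 20, 29) | Not needed, since the counts coincide |
| Extension of the true model to unreachable states (Lemma 22) | Not needed, since the coupling stops at the first disagreement |

**Conclusion.** The guarantee for `FactoRL` follows without analyzing how decoding errors bias its tests and counts. It is enough to fix the sample sizes of those two stages first and the accuracy of the decoder afterwards.

## Appendix Organization

- Appendix A fixes the parameters.
- Appendix B credits earlier work.
- Appendix C proves a regression bound and applies it to `IndTest`.
- Appendix D proves Theorem 1.

## A Notations and Parameters

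The number of patterns is $\sum_{j\le2\kappa}\binom dj2^j\le e^2d^{2\kappa}$. We define the following quantities, in this order.

| Definition | Role |
|---|---|
| $N=8d^{2\kappa}$ | Bound on the number of patterns |
| $p=\eta/(2NA)$ | Coverage of a reachable pattern and an action |
| $\tau=\eta^2\sigma/(160N^2A)$ | Regression tolerance; $\tau\le\tau_h\le\sigma\eta/160$ |
| $\varepsilon=\eta/(24dH)$ | Tolerance for counts |
| $\delta_0=\delta/(7H)$ | Unit of failure probability |
| $L=\ln\big(3dm^2NA\lvert\mathcal F\rvert\lvert\mathcal G\rvert/\delta_0\big)$ | Logarithm for union bounds |
| $n_{\rm ind}=\lceil1000L/\beta^2\rceil$ | Examples per independence test |
| $R=2NAn_{\rm ind}$ | Bound on calls of the rejection sampler per step |
| $k=\lceil(2/\eta)\ln(R/\delta_0)\rceil$ | Attempts per call |
| $n_{\rm est}=\lceil L/(p\varepsilon^2)\rceil$ | Transitions in Stage 3 |
| $n_{\rm deg}=\lceil L/(p^2\eta)\rceil$ | Draws in the degeneracy check |

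At each step, Stages 1 and 3 use at most $Rk+2n_{\rm est}$ decoded states as data. We choose the decoding error $\varrho$ accordingly, and the training size last:

$$\varrho=\frac{\delta_0}{Rk+2n_{\rm est}},\qquad n_{\rm abs}=\left\lceil\frac{32\,dL}{\tau^2p^2\eta\varrho}\right\rceil.$$

Since $L\ge1$, we have $\varrho\le\varepsilon^2\le\eta^2/(8\kappa H)$.

## B Related Work

The closest work is Misra et al. (2021), which contains the only earlier proof of Theorem 1 that we know. The setting, the algorithm and the plan of the induction are theirs. So are the logic of the degeneracy check in Lemma 5 and the triangle inequality for learned parents in Lemma 6. Comparing counts over sets of $2\kappa$ factors goes back to Strehl et al. (2007).

The margin assumption and inductive policy covers come from Du et al. (2019). Contrastive learning of a decoder comes from Misra et al. (2020), and the independence test is related to that of Sen et al. (2017). Lemma 1 is the standard exponential moment bound for least squares. Lemma 7 uses the coupling form of the simulation lemma (Kearns & Koller, 1999; Kearns & Singh, 2002). We prove both.

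Decoding accurately enough to simulate an algorithm that sees the latent state is the principle behind Feng et al. (2020). They treat small latent spaces and assume an unsupervised oracle that supplies the decoder. We apply the principle to two stages of `FactoRL` and prove the decoder's accuracy. Amortila et al. (2024) give general reductions from observations to latent states. These require latent states revealed in hindsight or the estimation of self-predictive models, neither of which is assumed here.

## C Least Squares and Independence Testing

We use two facts from Hoeffding (1963). If $Y\in[0,1]$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for all real $\lambda$. The mean of $M$ independent copies of $Y$ differs from $\mathbb EY$ by more than $\varepsilon$ with probability at most $2e^{-2M\varepsilon^2}$. We also use $e^{-y}\le1-y/2$ for $y\in[0,1]$.

**Lemma 1** (Least Squares). *Take $n$ independent copies of $(X,Y)$, where $Y\in\{0,1\}$ and $f^\star(X)=\mathbb E[Y\mid X]$. Write $\|f\|^2=\mathbb Ef(X)^2$. For every $[0,1]$-valued $f$ and every real $\lambda$,*

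$$\mathbb P\big(\hat\ell(f)\le\hat\ell(f^\star)+\lambda\big)\le\exp\big(n\lambda-n\|f-f^\star\|^2/4\big).$$

*Proof.* Put $\Delta=f(X)-f^\star(X)$ and

$$W=(f^\star(X)-Y)^2-(f(X)-Y)^2=2\Delta\,(Y-f^\star(X))-\Delta^2.$$

Hoeffding's lemma gives $\mathbb E[e^W\mid X]\le e^{-\Delta^2/2}\le1-\Delta^2/4$. Hence $\mathbb Ee^W\le e^{-\|f-f^\star\|^2/4}$. The event in question is $\sum_jW_j\ge-n\lambda$. Apply Markov's inequality to $\exp(\sum_jW_j)$. $\square$

**Lemma 2** (Independence Test). *Suppose $f^\star\in\mathcal F$, and either $P=Q$ or $\|P-Q\|_{\rm TV}\ge\beta$. With $n_{\rm ind}$ examples, `IndTest` errs with probability at most $|\mathcal F|e^{-L}$.*

*Proof.* Let $\lambda=\beta^2/1000$, so that $n_{\rm ind}\lambda\ge L$. If $P=Q$, then $f^\star=1/2$. An error means that $\hat\ell(f)\le\hat\ell(f^\star)-\lambda$ for some $f\in\mathcal F$. Apply Lemma 1 with $-\lambda$ and take a union bound.

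In the other case, $\|f^\star-\frac12\|\ge\mathbb E|f^\star-\frac12|=\frac12\|P-Q\|_{\rm TV}\ge\beta/2$. An error implies $\hat\ell(\frac12)\le\hat\ell(f^\star)+\lambda$. By Lemma 1 with $f=\frac12$, this has probability at most $\exp(n_{\rm ind}(\lambda-\beta^2/16))\le e^{-L}$. $\square$

## D Analysis of FactoRL

The assumptions are unaffected if we permute the true factors at a step $h\ge2$, or exchange the names of a factor's two values. We use this freedom to align the true names with the learned ones. The map $\theta_h$ in Theorem 1 is this renaming, and we omit it from the notation.

**Induction Hypothesis.** We prove the following at each step $h$.

- **IH.1** $\widehat{ch}_h=ch_h$.
- **IH.2** $\mathbb P(\widehat\phi_h(x_h)\ne s\mid s_h=s)\le\varrho$ for all $s\in\mathcal S_h$.
- **IH.3** $\|\widehat T_h(\cdot\mid s,a)-T_h(\cdot\mid s,a)\|_{\rm TV}\le\eta/(8H)$ for all $s\in\mathcal S_{h-1}$ and $a\in\mathcal A$.
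- **IH.4** The retained patterns are exactly the reachable ones, and $V_{h,c}(\pi_c)\ge\eta_h(c)/2$ for each of them.

**Base Case.** At step $1$ only IH.2 and IH.4 are required. They hold by initialization.

Now fix $h\ge2$ and assume the hypothesis at all earlier steps. In each stage we condition on the preceding history and assume that the earlier stages succeeded. We drop $h$ from $pt_h$, $T_{hi}$ and $q_{hi}$. By IH.4 at step $h-1$, a sampled transition satisfies

$$\mathbb P(s_{h-1}\text{ matches }c,\ a_{h-1}=a)\ge p\quad\text{for every reachable }c\text{ and every }a.\tag{2}$$

This concerns the policies as they are actually executed. It therefore already accounts for any decoding errors they make along the way.

### D.1 Identifying the Emission Structure

**Lemma 3.** *Stage 1 establishes IH.1 with probability at least $1-3\delta_0$.*

*Proof.* Give each call for $(c,a)$ its own infinite sequence of independent episodes that follow $\pi_c$ and then take action $a$. The actual call reads at most the first $k$ of them. Define the *ideal* call to return $x_h$ from the first episode whose true state $s_{h-1}$ matches $c$.

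The two calls agree unless, among the first $k$ episodes, some $x_{h-1}$ is decoded wrongly or no true state matches $c$. By IH.2 and IH.4, the actual and ideal datasets are thus identical except with probability

$$Rk\varrho+Re^{-k\eta/2}\le2\delta_0.$$

It remains to analyze the tests on the ideal data, without conditioning on this agreement. For each $(c,a)$, these data are i.i.d. emissions from a distribution on $\mathcal S_h$, so Assumptions 2 and 3 apply. In particular, atoms of the same factor have $\|P-Q\|_{\rm TV}\ge\beta$ for every $(c,a)$.

Now let $u$ belong to factor $i$ and $v$ to another factor. Choose any reachable $c$ with domain $pt(i)$, which is retained by IH.4, and any action $a$. Given $s_{h-1}$, the two atoms are independent. Moreover, the conditional law of $x_h[u]$ is the same for all states that match $c$. Hence $P=Q$ for this $(c,a)$.

By Lemma 2, all the tests named in the last two paragraphs are correct except with probability $m^2NA|\mathcal F|e^{-L}\le\delta_0$. Their answers force the correct grouping, whatever the other tests return. $\square$

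### D.2 Learning the Decoder

Fix a factor $i$, and let $\rho$ be the law of $s_h[i]$ in a sampled transition. In its contrastive problem, $(x,a)$ determines a cell $w$, and $\check x$ determines the bit $z$ that emitted it. The bit is drawn from $T_i(\cdot\mid w)$ under $P$ and from $\rho$ under $Q$. The two laws are otherwise the same, so $dP/dQ=T_i(z\mid w)/\rho(z)$. The Bayes regressor $g^\star$ is therefore the function (1), and it belongs to $\mathcal G$. Write $g_z(w)$ for its value.

**Lemma 4** (An Informative Cell). *If factor $i$ is non-degenerate, then $\rho(0),\rho(1)\ge p\eta$, and some cell $w$ has $|g_1(w)-g_0(w)|\ge\sigma\eta/4$.*

*Proof.* Put $t(w)=T_i(1\mid w)$. Under any policy, $\mathbb P(s_h[i]=1)$ is a weighted average of $t$ over cells. Both values are reachable, so $\max t\ge\eta$ and $\min t\le1-\eta$. Together with (2), this gives the first claim.

Let $r=\max t-\min t$, and let $\bar t\in(0,1)$ be the mean of $t$ over a uniform cell. Then $\min(\bar t,1-\bar t)\ge\eta-r$. The two laws in Assumption 1 have densities $t/\bar t$ and $(1-t)/(1-\bar t)$ with respect to the uniform law. Their distance is $\mathbb E|t-\bar t|/(2\bar t(1-\bar t))$, so

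$$r\ge\mathbb E|t-\bar t|\ge2\sigma\bar t(1-\bar t)\ge\sigma(\eta-r).$$

Thus $r\ge\sigma\eta/2$, and some cell has $|t-\rho(1)|\ge\sigma\eta/4$. At that cell,

$$|g_1-g_0|=\frac{|t-\rho(1)|}{(t+\rho(1))\,(2-t-\rho(1))}\ge|t-\rho(1)|.\qquad\square$$

**Lemma 5.** *Stage 2 establishes IH.2 with probability at least $1-2\delta_0$.*

*Proof.* Fix a factor $i$. Since $\hat\ell(\hat g)\le\hat\ell(g^\star)$, Lemma 1 with $\lambda=0$ and a union bound give $\|\hat g-g^\star\|^2\le4L/n_{\rm abs}$, except with probability $|\mathcal G|e^{-L}$. Fix such a $\hat g$. Call an input *bad* if $|\hat g-g^\star|>\tau/2$ there. As $Q$ is at most twice the input law, Markov's inequality gives

$$Q(\text{bad})\le\frac{32L}{\tau^2n_{\rm abs}}\le\frac{p^2\eta\varrho}{d}.\tag{3}$$

*The fitted decoder is accurate for a non-degenerate factor.* Take the cell $w$ from Lemma 4. It has probability at least $p$, and $(x,a)$ is independent of $\check x$ under $Q$. By (3), there is a pair $(x^\circ,a^\circ)$ in this cell for which $(x^\circ,a^\circ,\check x)$ is bad with probability at most $p\eta\varrho/d$. Since $\rho(z)\ge p\eta$,

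$$\mathbb P_{\check x\sim q_i(\cdot\mid z)}\big((x^\circ,a^\circ,\check x)\text{ is bad}\big)\le\varrho/d<1\qquad(z=0,1).\tag{4}$$

The intervals $J_z=[g_z(w)-\tau/2,\ g_z(w)+\tau/2]$ are disjoint, because $\tau<\sigma\eta/4$. By (4), each contains one of the two numbers $\hat\xi(x^\circ,a^\circ,0)$ and $\hat\xi(x^\circ,a^\circ,1)$. Hence each contains exactly one. Name the values of the factor so that $\hat\xi(x^\circ,a^\circ,z)\in J_z$. If $z$ emits $\check x$ and $\hat\phi(\check x)\ne z$, then $(x^\circ,a^\circ,\check x)$ is bad. So (4) bounds the decoding error by $\varrho/d$ for each $z$.

*The degeneracy check is correct.* By (3), none of its draws is bad, except with probability $n_{\rm deg}p^2\eta\varrho/d\le2L\varrho/d$.

If the factor is degenerate, then $g^\star=1/2$, and without bad draws the spread is at most $\tau\le\tau_h$. The constant decoder is returned, and it is exact once the factor's only value is named $0$.

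If the factor is non-degenerate, each of $(w,0)$ and $(w,1)$ has $Q$-probability at least $p^2\eta$. Both are drawn, except with probability $2e^{-L}$. Without bad draws the spread is then at least $\sigma\eta/4-\tau>\tau_h$, and the fitted decoder is kept.

Summing the decoding errors of the $d$ factors gives IH.2. Since $L\le n_{\rm est}$, the total failure probability is at most $d(|\mathcal G|+2)e^{-L}+2L\varrho\le2\delta_0$. $\square$

### D.3 Estimating the Model

**Lemma 6.** *Stage 3 establishes IH.3 with probability at least $1-2\delta_0$.*

*Proof.* By IH.2 at steps $h-1$ and $h$, all $2n_{\rm est}$ observations are decoded correctly, except with probability $2n_{\rm est}\varrho\le\delta_0$. By a union bound, it suffices to show that Stage 3 fails with probability at most $\delta_0$ when it counts the true states.

Fix $i$, an action $a$, and a reachable pattern $c$ whose domain contains $pt(i)$. The number $M$ of transitions matching $(c,a)$ is binomial, with success probability at least $p$ by (2). Given the states and actions at step $h-1$, the bits $s_h[i]$ of these transitions are independent with common mean $T_i(1\mid c[pt(i)],a)$. Therefore

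$$\big|\widehat P_i(c,a)-T_i(1\mid c[pt(i)],a)\big|\le\varepsilon,\tag{5}$$

except with probability $2\,\mathbb Ee^{-2M\varepsilon^2}\le2(1-p\varepsilon^2)^{n_{\rm est}}\le2e^{-L}$. This bound includes the case $M=0$. So (5) holds for all such $(i,c,a)$, except with probability $2dNAe^{-L}\le\delta_0$.

Retained patterns are reachable, so (5) gives $\mathrm{gap}_i(pt(i))\le2\varepsilon$. Hence $\mathrm{gap}_i(I)\le2\varepsilon$ for the minimizer $I=\widehat{pt}_h(i)$. For $s\in\mathcal S_{h-1}$, both $s[I]$ and $s[I\cup pt(i)]$ are retained. Comparing these two patterns and applying (5) to the second gives

$$\big|\widehat P_i(s[I],a)-T_i(1\mid s[pt(i)],a)\big|\le\mathrm{gap}_i(I)+\varepsilon\le3\varepsilon.$$

Coupling the $d$ independent bits one at a time bounds the total variation distance by $3d\varepsilon=\eta/(8H)$. $\square$

### D.4 Finding a Policy Cover

**Lemma 7.** *Stage 4 establishes IH.4.*

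*Proof.* For every latent policy $\psi$ and every pattern $c$, we claim that

$$|\widehat V_{h,c}(\psi)-V_{h,c}(\psi)|\le\eta/8,\qquad|V_{h,c}(\psi)-V_{h,c}(\psi\circ\widehat\phi)|\le\eta/8.\tag{6}$$

For the first bound, run $\psi$ in the true and learned models, coupling the transitions optimally until the states first differ. While they agree, their common state is reachable. By IH.3, each step separates them with probability at most $\eta/(8H)$.

For the second bound, run $\psi$ and $\psi\circ\widehat\phi$ in the true environment with shared randomness. The runs agree unless an observation on the run of $\psi$ is decoded wrongly. By IH.2, this has probability at most $H\varrho\le\eta/8$.

If $c$ is unreachable, (6) gives $\widehat V_{h,c}(\psi_c)\le\eta/8$, so $c$ is discarded. If $c$ is reachable, (6) and the planner's guarantee give

$$\widehat V_{h,c}(\psi_c)\ge\eta_h(c)-\eta/4\ge3\eta/4,$$

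so $c$ is retained. Applying both bounds in (6) once more, $V_{h,c}(\pi_c)\ge\eta_h(c)-\eta/2\ge\eta_h(c)/2$. $\square$

### D.5 Completing the Proof of Theorem 1

By Lemmas 3, 5, 6 and 7, each step of the induction fails with probability at most $7\delta_0$. All steps therefore succeed with probability at least $1-7H\delta_0=1-\delta$. Then IH.1 gives (i), and IH.4 gives (ii). Since $\varrho\le\eta^2/(8\kappa H)$, IH.2 and IH.3 give (iii).

On this event, each step makes at most $m^2NA+d$ regression calls and $N$ planner calls. It uses at most

$$Rk+2d(n_{\rm abs}+n_{\rm deg})+n_{\rm est}=O(d\,n_{\rm abs})$$

episodes. Put $\Lambda=L+\ln(1/\beta)$. The definitions in Appendix A give

$$\frac1{\tau^2p^2\eta}=O\!\left(\frac{N^6A^4}{\eta^7\sigma^2}\right),\qquad\frac1\varrho=O\!\left(\frac{NAd^2H^3\Lambda^2}{\delta\,\eta^3\beta^2}\right).$$

The total number of episodes is thus

$$O(dHn_{\rm abs})=O\!\left(\frac{N^7d^4A^5H^4\Lambda^3}{\delta\,\eta^{10}\sigma^2\beta^2}\right).$$

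Substituting $N=8d^{2\kappa}$ gives the stated bound. $\square$
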